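# Optimal Artificial Noise for Collaborative Compressive Detection with Exact Secrecy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors report compressed measurements of a high dimensional signal to a fusion center (FC) while an eavesdropper listens. A secret subset of the sensors adds artificial noise. Kailkhura, Wimalajeewa and Varshney optimized this system at high signal to noise ratio (SNR) over a parametric noise family, measuring both performance and secrecy by the deflection coefficient. We solve the design problem at every SNR, over all noise rules and all ways of selecting the injecting nodes, with the eavesdropper's data exactly independent of the hypothesis. We find the least fraction of injecting nodes that permits such secrecy, an explicit optimal noise rule, the optimal compression ratio and fraction, and the best error exponent at the FC. We also find the best exponent when the leakage need only vanish asymptotically, and show that it can be much larger.

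## I. Introduction

A few random projections often suffice to decide whether a high dimensional signal is present, even when they are too few to reconstruct it [1]. In collaborative compressive detection (CCD), many nodes forward such projections to a fusion center (FC), and their number makes up for what each loses by compressing. An eavesdropper who hears the reports profits from the collaboration just as the FC does.

Kailkhura, Wimalajeewa and Varshney [2] proposed that a fraction $\alpha$ of the nodes, whose identities only the FC knows, should add artificial noise. Their main result [2, Theorem 4] maximizes the deflection coefficient at the FC subject to zero deflection at the eavesdropper. It prescribes the largest compression ratio, the smallest $\alpha$, and a constant noise vector proportional to the signal mean. The proof assumes high SNR, and the search covers only Gaussian noise that is added, subtracted or withheld. Moreover, zero deflection equates only the *means* of the eavesdropper's two distributions. Proposition 1 below shows that she can still identify the hypothesis with exponentially small error.

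The authors in [3] optimized the measurement matrix under the same criterion. For sparse signals, the authors in [4] let the nodes falsify their data on the basis of their own observations, and censoring was added in [5]. These works tune the parameters of a prescribed falsification rule. For quantized reports, decision flipping was studied in [6], [7] and stochastic ciphers in [8]. The recent work [9] has a different goal, namely hiding from the FC everything except the hypothesis. To our knowledge, the best performance of CCD over all noise rules has not been determined.

Two earlier ideas enter our solution. The first is the blinding fraction for Byzantine attacks, found in [10] for attackers who know the hypothesis and in [11] for one-bit reports. Our secrecy threshold extends those formulas. The second is censoring an interval of likelihood ratios [12], which was used in [13] against an eavesdropper who sees only whether a node transmits. Our eavesdropper sees every report in full.

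### A. Main Contributions

- We show that exact secrecy is possible if and only if $\alpha$ reaches an explicit threshold $\alpha_c\le 1/2$. Compression can lower this threshold.
- We construct a noise rule, called the *mirror rule*, that is exactly secret. With independently selected nodes, it is optimal for every network size, prior and false alarm level (Theorem 1).
- We determine the optimal system and its error exponent at every SNR, allowing arbitrarily correlated node selection (Theorem 2, the main result).
- We determine the optimal exponent under vanishing leakage (Theorem 3). Relaxing perfect secrecy was left open in [2].

Section II gives the model. Section III derives the performance limits, and Section IV constructs the noise that attains them. Section V optimizes the system, and Section VI concludes.

## II. Collaborative Compressive Detection with Noise Injection

### A. Observation Model

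Given the hypothesis, $N$ nodes observe independent vectors
$$H_0:\ u_i\sim\mathcal N(0,\sigma_0^2I_P),\qquad H_1:\ u_i\sim\mathcal N(\mu,\sigma_1^2I_P),\qquad 0<\sigma_0\le\sigma_1 .$$
The signal is *deterministic* if $\sigma_1=\sigma_0$ and *random* otherwise. An ordinary node reports $y_i=\phi u_i$, where $\phi$ consists of the first $M$ rows of a fixed nonsingular $P\times P$ matrix. The compression ratio $c=M/P$ is chosen from a permitted set with largest element $c_{\max}$. We write $\hat P=\phi^T(\phi\phi^T)^{-1}\phi$.

Let $F_j$ be the law of $y_i$ under $H_j$, with density $f_j$. We assume $F_0\neq F_1$ for each permitted $c$.

### B. Artificial Noise Injection Model

Node $i$ has local data $x_i=(u_i,\xi_i)$, where $\xi_i$ is optional finite-valued side information. Under $H_j$, the $x_i$ are i.i.d. with law $G_j$.

The *roles* $S\in\{0,1\}^N$ are drawn from an arbitrary distribution, independently of the hypothesis and the data. A node with $S_i=0$ is ordinary. A node with $S_i=1$ reports
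$$\tilde y_i=\phi(u_i+W_i),$$
where $W_i$ is an arbitrary function of $x_i$ and private randomness. As in [2], all injecting nodes use the same rule. Since $\phi$ has full row rank, every randomized map from $x_i$ to $\mathbb R^M$ can be realized in this way. Let $R_j$ be the law of $\tilde y_i$ under $H_j$, and put $B=\sum_iS_i$ and $\alpha=\mathbb E[B]/N$.

A *design* consists of $c$, the law of $S$ and the noise rule. The eavesdropper knows the design and sees all reports. The FC also knows $S$.

The scheme of [2] is the special case $W_i=\xi_iW_i'$ with $W_i'\sim\mathcal N(\kappa\mu,\gamma^{-1}I_P)$ and $\gamma^{-1}\ge0$. There, $\xi_i\in\{1,-1,0\}$ is independent of $u_i$ given the hypothesis.

### C. Binary Hypothesis Testing

Let $P_E$ be the minimum error probability at the FC under equal priors. The *leakage* $L$ is the total variation distance between the joint laws of the $N$ reports under $H_0$ and $H_1$. A design is *perfectly secret* if $L=0$.

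An *experiment* is a pair of laws $\mathsf X=(X_0,X_1)$, such as $\mathsf F$, $\mathsf G$ or $\mathsf R$. Its $n$-fold product is $\mathsf X^n$. We write $\mathsf X\succeq\mathsf X'$, and say that $\mathsf X$ *dominates* $\mathsf X'$, if one Markov kernel maps $X_j$ to $X_j'$ for both $j$. A dominating experiment is at least as good for every prior and cost. Blackwell's theorem [14] states that domination holds if and only if the receiver operating characteristic (ROC) of $\mathsf X$ lies nowhere below that of $\mathsf X'$. Mutual domination is written $\equiv$.

For an experiment with densities $p_0,p_1$, define
$$\omega(\mathsf X)=\int\min(p_0,p_1)=1-\mathrm{TV}(\mathsf X),\qquad \rho_s(\mathsf X)=\int p_0^{1-s}p_1^s,$$
with $\rho_s$ extended by continuity to $s\in[0,1]$. The minimum error probability is $\omega/2$, and $\omega\le\rho_s\le1$. Neither quantity decreases when a kernel is applied. For products, $\rho_s$ is multiplicative and
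$$\omega(\mathsf X\otimes\mathsf X')\ge\omega(\mathsf X)\,\omega(\mathsf X').\tag{1}$$
Chernoff's theorem [15] states that
$$-\tfrac1n\log\omega(\mathsf X^n)\to C(\mathsf X):=\max_{0\le s\le1}\,[-\log\rho_s(\mathsf X)].$$
Since designs may change with $N$, we need a uniform version.

**Lemma 1.** *Let $\omega(\mathsf X)>0$ and $\delta>0$. There is an $m$ such that, whenever the laws of $\mathsf X'$ are close enough to those of $\mathsf X$ in total variation,*
$$\omega(\mathsf X'^{\,k})\ge e^{-(k+m)(C(\mathsf X)+\delta)}\quad\text{for all }k\ge0 .$$

*Proof.* Choose $m$ with $\omega(\mathsf X^m)>e^{-m(C(\mathsf X)+\delta)}$. This strict inequality persists for nearby $\mathsf X'$. By (1), $\omega(\mathsf X'^{\,k})\ge\omega(\mathsf X'^{\,m})^{\lceil k/m\rceil}$. ∎

## III. Performance Analysis in the Presence of an Eavesdropper

### A. Conditions for Perfect Secrecy

Under $H_j$, the report of a uniformly chosen node has law
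$$A_j=(1-\alpha)F_j+\alpha R_j .$$
We first show that matching the means of $A_0$ and $A_1$ is insufficient.

**Proposition 1.** *Consider the scheme of [2] with fixed parameters, and with either i.i.d. roles or exactly $\alpha N$ injecting nodes. Suppose that $\alpha<1/2$, or that $\alpha<1$ and the signal is random. Then $\varepsilon=\mathrm{TV}(A_0,A_1)>0$, and the eavesdropper's error probability is at most $e^{-N\varepsilon^2/2}$.*

*Proof.* Both $A_j$ are finite Gaussian mixtures, and such a mixture determines its components and weights [16]. If $A_0=A_1$, the common mixture gives weight at least $1-\alpha$ to each of $F_0$ and $F_1$. This is impossible for $\alpha<1/2$. It is also impossible for $\sigma_1>\sigma_0$, because every component of $A_1$ has covariance at least $\sigma_1^2\phi\phi^T$.

Choose a set $\Omega$ with $A_1(\Omega)-A_0(\Omega)=\varepsilon$. The eavesdropper compares the fraction of reports in $\Omega$ with the midpoint of these two probabilities. Hoeffding's inequality, applied conditionally on $S$ when $B$ is fixed, gives the bound. ∎

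Next, define
$$T_c=\mathrm{TV}(\mathsf F),\qquad T=\mathrm{TV}(\mathsf G),\qquad \alpha_c=\frac{T_c}{T_c+T},\qquad t(\alpha)=\frac{1-\alpha}{\alpha}\,T_c .$$
Since $0<T_c\le T$, we have $0<\alpha_c\le1/2$. Also, $t(\alpha)\le T$ exactly when $\alpha\ge\alpha_c$.

**Proposition 2.** *Every design satisfies*
$$|\alpha\,\mathrm{TV}(\mathsf R)-(1-\alpha)T_c|\le L .\tag{2}$$
*In particular, perfect secrecy requires $\alpha\ge\alpha_c$ and $\mathrm{TV}(\mathsf R)=t(\alpha)$.*

*Proof.* We have $\mathrm{TV}(A_0,A_1)\le L$. Apply the triangle inequality to $A_1-A_0=(1-\alpha)(F_1-F_0)+\alpha(R_1-R_0)$. Finally, $\mathsf R\preceq\mathsf G$ gives $\mathrm{TV}(\mathsf R)\le T$. ∎

Correlations between roles can also reveal the hypothesis. Perfect secrecy leaves very little room for them.

**Proposition 3.** *In a perfectly secret design, either the roles are i.i.d., or*
$$R_0=pF_1+(1-p)F_0,\qquad R_1=pF_0+(1-p)F_1,\qquad p=\frac1{2\alpha}.\tag{3}$$
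*Whenever (3) holds for probability measures $R_0,R_1$ and some $\alpha\in(0,1]$, we have $\alpha\ge1/2$ and $\mathsf R\preceq(F_1,F_0)$.*

*Proof.* The argument of Proposition 2, applied to node $i$ alone, gives $\Pr(S_i=1)=T_c/(T_c+\mathrm{TV}(\mathsf R))$. Hence all these probabilities equal $\alpha$.

Put $A=A_0=A_1$ and $D_j=R_j-F_j$. Given $S$ and $H_j$, the reports are independent with laws $A+(S_i-\alpha)D_j$. For a nonempty set $I$ of nodes, let $\beta_I=\mathbb E\prod_{i\in I}(S_i-\alpha)$. If all $\beta_I$ vanish, the roles are independent.

Otherwise, take a minimal $I$ with $\beta_I\ne0$. The reports indexed by $I$ have law $A^{\otimes I}+\beta_ID_j^{\otimes I}$. Secrecy gives $D_0^{\otimes I}=D_1^{\otimes I}$, so $D_1=\pm D_0$. But $A_0=A_1$ means $\alpha(D_0-D_1)=F_1-F_0\neq0$. Thus $D_0=-D_1=p(F_1-F_0)$, which is (3).

The ratio $f_1/f_0$ is continuous and unbounded, so $R_1\ge0$ forces $p\le1$. Also $p\ge1/2$. To obtain $\mathsf R$ from $(F_1,F_0)$, keep the sample with probability $2p-1$, and otherwise replace it by a draw from $(F_0+F_1)/2$. ∎

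In particular, selecting a fixed number $B<N/2$ of nodes never gives perfect secrecy, whatever noise they add.

### B. An Upper Bound on the Performance at the FC

Proposition 2 fixes the total variation of $\mathsf R$. We now identify the most informative experiment with that total variation.

Let $\bar G=(G_0+G_1)/2$, and write $dG_1=(1+\eta)\,d\bar G$ and $dG_0=(1-\eta)\,d\bar G$. Let $h:(0,1)\to[-1,1]$ be the quantile function of $\eta$ under $\bar G$. With an independent uniform variable $U$, a node can compute the randomized rank
$$z=\bar G\{\eta<\eta(x)\}+U\,\bar G\{\eta=\eta(x)\}.$$
Under $\bar G$, this rank is uniform and $h(z)=\eta(x)$ almost surely. Hence $z$ has density $1-h$ under $H_0$ and $1+h$ under $H_1$. The function $h$ is nondecreasing, with $\int h=0$ and $\int|h|=T$.

For $0<t\le T$, let $a_t$ be the smallest and $b_t$ the largest number such that
$$\int_0^{a_t}h=-\frac t2,\qquad\int_{b_t}^1h=\frac t2 .$$
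Then $h<0$ on $(0,a_t)$ and $h>0$ on $(b_t,1)$. Let $h_t$ equal $0$ on $[a_t,b_t]$ and $h$ elsewhere. The *censored experiment* $\mathsf G_{[t]}$ has densities $1-h_t$ and $1+h_t$. The interval $[a_t,b_t]$ has the same probability under both hypotheses, so $\mathsf G_{[t]}$ is equivalent to observing $z$ with that interval merged into one symbol. Note that $\int|h_t-h_{t'}|=|t-t'|$.

**Lemma 2.** *If $\mathsf R\preceq\mathsf G$ and $\mathrm{TV}(\mathsf R)\le t$, then $\mathsf R\preceq\mathsf G_{[t]}$.*

*Proof.* Write $P_F$ and $P_D$ for the false alarm and detection probabilities. The ROC of $\mathsf R$ is bounded above by the ROC of $\mathsf G$ and by the line $P_D=P_F+t$.

Apply the test $z>b$ to $\mathsf G_{[t]}$. If $b\notin[a_t,b_t]$, then $\int_b^1h_t=\int_b^1h$, so its operating point is that of a likelihood ratio test for $\mathsf G$. If $b\in[a_t,b_t]$, then $P_D-P_F=2\int_b^1h_t=t$. These tests cover every $P_F\in(0,1)$, so the ROC of $\mathsf G_{[t]}$ reaches one of the two bounds at each such level. The endpoints follow by continuity, and Blackwell's theorem applies. ∎

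## IV. Construction of the Optimal Artificial Noise

An optimal injecting node must deliver all of $\mathsf G_{[t]}$ to the FC. It must also cancel the difference $F_1-F_0$ on every measurable set. Throughout this section, $\alpha_c\le\alpha<1$, $t=t(\alpha)$, and the roles are i.i.d.

### A. Deterministic Signal Case

Let $\sigma_0=\sigma_1=\sigma$ and $x_i=u_i$. Put $d=\|\mu\|_2/\sigma$ and $d_c=\|\hat P\mu\|_2/\sigma$. The matched filter outputs before and after compression are
$$\zeta=\frac{\mu^T(u-\mu/2)}{\sigma^2d},\qquad w=\frac{\mu^T\hat P(u-\mu/2)}{\sigma^2d_c}.$$
They are Gaussian with unit variance. Their means are $d/2$ and $d_c/2$ under $H_1$, and the negatives of these under $H_0$. With $Q$ the Gaussian tail function, define
$$\Delta_d(r)=Q(r-d/2)-Q(r+d/2),\qquad r\ge0 .$$
This function decreases strictly to zero, and $T=\Delta_d(0)$, $T_c=\Delta_{d_c}(0)$.

Let $\tau\ge0$ solve $\Delta_d(\tau)=t$. If $|\zeta|\le\tau$, set $\tilde w=0$. Otherwise, define $\tilde w$ by
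$$\operatorname{sign}\tilde w=-\operatorname{sign}\zeta,\qquad(1-\alpha)\,\Delta_{d_c}(|\tilde w|)=\alpha\,\Delta_d(|\zeta|).$$
The node adds the noise
$$W=\frac{\tilde w-w}{d_c}\,\mu .\tag{4}$$
As in [2], the noise points along $\mu$. Its amplitude is now a nonlinear function of the observation.

**Proposition 4.** *Rule (4) is perfectly secret and gives $\mathsf R\equiv\mathsf G_{[t]}$.*

*Proof.* A report is equivalent to $w$ together with the component of $\hat Pu$ orthogonal to $\hat P\mu$. That component is independent of $(\zeta,w)$ and has the same law under both hypotheses. The noise leaves it unchanged and replaces $w$ by $\tilde w$.

Fix $r>0$, and let $r'$ solve $(1-\alpha)\Delta_{d_c}(r)=\alpha\Delta_d(r')$. Passing from $H_0$ to $H_1$ raises $\Pr(w>r)$ by $\Delta_{d_c}(r)$. It lowers $\Pr(\tilde w>r)=\Pr(\zeta<-r')$ by $\Delta_d(r')$. These changes cancel in the mixture, and the same holds for the lower tails. Hence $A_0=A_1$. The reports are i.i.d., so $L=0$.

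From $\tilde w$, the FC recovers $\zeta$ if $|\zeta|>\tau$, and otherwise learns only that $|\zeta|\le\tau$. Since $\eta=\tanh(d\zeta/2)$ and $\Delta_d(\tau)=t$, the latter event is $z\in[a_t,b_t]$. ∎

### B. Random Signal and Arbitrary Side Information Case

The general construction needs no symmetry between the hypotheses. The log-likelihood ratio $\ell=\log(f_1/f_0)$ is a nonconstant affine or quadratic function, so $\ell(y)$ has no atoms. Let $\Gamma(\cdot\mid\lambda)$ be the conditional law of $y$ on the hyperplane or sphere $\ell(y)=\lambda$. It is the same under both hypotheses because $dF_1=e^{\ell}dF_0$.

The image of $F_1-F_0$ under $\ell$ equals $T_c(\nu_+-\nu_-)$, where $\nu_+$ and $\nu_-$ are atomless probability measures on $(0,\infty)$ and $(-\infty,0)$. Their quantile functions $q_+$ and $q_-$ are strictly increasing.

**Definition 1.** Under the *mirror rule*, an injecting node computes its rank $z$, sets
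$$\lambda(z)=\begin{cases}q_+\!\left(1-\frac2t\int_0^z|h|\right),&z<a_t,\\[2pt] 0,&a_t\le z\le b_t,\\[2pt] q_-\!\left(\frac2t\int_z^1h\right),&z>b_t,\end{cases}$$
and reports $\tilde y\sim\Gamma(\cdot\mid\lambda(z))$. The *mirror design* $(c,\alpha)$ uses this rule with i.i.d. roles.

Thus, strong local evidence for one hypothesis is reported as strong evidence for the other. Rule (4) implements Definition 1 in the setting of Section IV-A.

**Theorem 1.** *For every $N$ and every $\alpha\in[\alpha_c,1)$, the mirror design is perfectly secret and has $\mathsf R\equiv\mathsf G_{[t(\alpha)]}$. At the FC, it dominates every perfectly secret design with independent roles and the same $(c,\alpha)$.*

*Proof.* The difference between the laws of $z$ under $H_1$ and $H_0$ is $2h(z)\,dz$. On $(b_t,1)$, the map $z\mapsto\frac2t\int_z^1h$ carries this measure to $t$ times the uniform law on $(0,1)$. Hence $\lambda$ carries it to $t\nu_-$. In the same way, the part on $(0,a_t)$ is carried to $-t\nu_+$. The middle part has total mass zero and is mapped to a single point, so it contributes nothing. Applying $\Gamma$ gives
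$$R_1-R_0=-\frac t{T_c}(F_1-F_0)=-\frac{1-\alpha}\alpha(F_1-F_0).$$
Therefore $A_0=A_1$ and $L=0$.

The FC recovers $\lambda(z)=\ell(\tilde y)$, and $\tilde y$ depends on the data only through $\lambda(z)$. The map $\lambda$ is zero on $[a_t,b_t]$, and is nonzero and strictly decreasing elsewhere. Hence $\mathsf R\equiv\mathsf G_{[t]}$.

A competing design has the same role distribution by Proposition 3. Its injecting nodes have an experiment dominated by $\mathsf G_{[t]}$, by Proposition 2 and Lemma 2. The FC can therefore simulate its reports node by node. ∎

We write $\mathsf Y(c,\alpha)$ for the FC's experiment from one node of the mirror design. It reveals the role, followed by $\mathsf F$ with probability $1-\alpha$ and by $\mathsf G_{[t(\alpha)]}$ with probability $\alpha$. Since $t(1/2)=T_c$, Lemma 2 gives
$$\mathsf G_{[T_c]}\succeq\mathsf F,\qquad \mathsf Y(c,1/2)\succeq\mathsf F.\tag{5}$$

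The proof of Theorem 1 also applies if injecting nodes see only $y_i$, with $\mathsf G=\mathsf F$. Then $\alpha_c=1/2$, and at this fraction perfect secrecy costs the FC nothing, even for random signals.

## V. System Design with Exact Secrecy Guarantees

Given a budget $\alpha_{\max}<1$, the problem is to minimize $P_E$ over all designs, subject to
$$L=0,\qquad\alpha\le\alpha_{\max}.\tag{6}$$
By Proposition 2 and Theorem 1, this is feasible if and only if $\alpha_c\le\alpha_{\max}$ for some permitted $c$. We assume feasibility and let $c^*$ be the largest such ratio. If $\alpha_{\max}\ge1/2$, then $c^*=c_{\max}$.

### A. Optimal Design Under Perfect Secrecy

#### 1) How Much Should the Nodes Compress?

In [2], secrecy in the zero-deflection regime does not depend on $c$. Exact secrecy does, because $\alpha_c$ increases with $T_c$. The next result shows that the nodes should compress only as much as the budget requires.

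**Proposition 5.** *Let $\alpha_c\le\alpha\le\alpha_{\max}$ and $\alpha'=\max(\alpha,\alpha_{c^*})$. Then $\mathsf Y(c^*,\alpha')\succeq\mathsf Y(c,\alpha)$.*

*Proof.* We have $c\le c^*$, so an ordinary report at ratio $c^*$ contains one at ratio $c$. If $\alpha'=\alpha$, passing to $c^*$ does not decrease $t$, and Lemma 2 applies. Otherwise, the new injecting nodes deliver $\mathsf G_{[T]}\equiv\mathsf G$, from which either kind of old report can be simulated. The FC relabels each of them as ordinary with probability $1-\alpha/\alpha'$. ∎

#### 2) Optimal Fraction of Injecting Nodes

For $0<s<1$, define
$$k_s(v)=1+(2s-1)v-(1-v)^{1-s}(1+v)^s,\qquad|v|\le1 .$$
This function is strictly convex, with $k_s(0)=k_s'(0)=0$ and $0\le k_s(v)\le2|v|$. We have
$$\rho_s(\mathsf G_{[t]})=1-\int_0^1k_s(h_t(z))\,dz .\tag{7}$$
Hence $\rho_s(\mathsf G_{[t]})$ is 2-Lipschitz in $t$, uniformly in $s$, and the maxima below are attained. We will also use
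$$T_c<T\ \Longrightarrow\ \rho_s(\mathsf G)<\rho_s(\mathsf F)\quad(0<s<1).\tag{8}$$
Indeed, under $\bar G$ we have $1-\rho_s(\mathsf G)=\mathbb E\,k_s(\eta)$ and $1-\rho_s(\mathsf F)=\mathbb E\,k_s(\mathbb E[\eta\mid y])$. Equality in Jensen's inequality would make $\eta$ a function of $y$, which gives $T_c=T$.

**Proposition 6.** *Let $x_i=u_i$, $T_c<T$, $\alpha_c\le\alpha_{\max}$ and $0<s<1$. Put*
$$\theta_s(t)=\frac{k_s(h(a_t))}{2|h(a_t)|}+\frac{k_s(h(b_t))}{2h(b_t)},\qquad 0<t<T .$$
*The equation*
$$\rho_s(\mathsf F)-\rho_s(\mathsf G_{[t]})=(t+T_c)\,\theta_s(t)\tag{9}$$
*has a unique root $t_s\in(0,T)$. The unique minimizer of $\rho_s(\mathsf Y(c,\alpha))$ on $[\alpha_c,\alpha_{\max}]$ is*
$$\alpha=\min\left\{\alpha_{\max},\ \frac{T_c}{T_c+t_s}\right\}.\tag{10}$$

*Proof.* Here the law of $\eta$ is atomless and its support is an interval, so $h$ is continuous and strictly increasing. Differentiating (7) gives $\frac{d}{dt}\rho_s(\mathsf G_{[t]})=-\theta_s(t)$. By the properties of $k_s$, the function $\theta_s$ is continuous and strictly decreasing, and it tends to zero as $t\to T$.

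Let $\Psi(t)$ be the left side of (9) minus the right side. For $t<t'$,
$$\Psi(t')-\Psi(t)\ge(t+T_c)\,[\theta_s(t)-\theta_s(t')]>0 .$$
Also $\Psi(0+)\le\rho_s(\mathsf F)-1<0$, and $\Psi(T-)>0$ by (8). So the root exists and is unique.

Finally, $\alpha\,dt/d\alpha=-(t+T_c)$ gives
$$\frac d{d\alpha}\Big[(1-\alpha)\rho_s(\mathsf F)+\alpha\rho_s(\mathsf G_{[t(\alpha)]})\Big]=-\Psi(t(\alpha)).$$
The bracket is $\rho_s(\mathsf Y(c,\alpha))$. Since $t(\alpha)$ is decreasing, the bracket decreases until $t(\alpha)=t_s$ and increases afterwards. ∎

We can now state the solution of the design problem.

**Theorem 2.** *The following hold at every SNR, with $\mathsf F$ and $t(\alpha)$ evaluated at $c^*$.*

*(a) For every $N$, each design satisfying (6) with independent roles is dominated at the FC by a mirror design $(c^*,\alpha)$ with $\alpha\in[\alpha_{c^*},\alpha_{\max}]$. For a deterministic signal, this holds for every role distribution.*

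*(b) Let $P_E^*(N)$ be the infimum of $P_E$ over all designs satisfying (6), with arbitrary role distributions. Then $-\frac1N\log P_E^*(N)$ converges to*
$$\mathcal E_0=\max_{\alpha_{c^*}\le\alpha\le\alpha_{\max}}\ \max_{0\le s\le1}\ -\log\Big[(1-\alpha)\rho_s(\mathsf F)+\alpha\,\rho_s(\mathsf G_{[t(\alpha)]})\Big],\tag{11}$$
*and the mirror design with a maximizing $\alpha$ attains this exponent.*

*(c) If $T_{c^*}<T$, then $\mathcal E_0$ is strictly larger than $C(\mathsf F)$, the exponent of the unprotected network at the same compression ratio. If also $x_i=u_i$, a maximizing $\alpha$ is given by (10) at a maximizing $s$.*

*Proof.* (a) For independent roles, combine Theorem 1 and Proposition 5. For dependent roles, Proposition 3 gives $\alpha_{\max}\ge1/2$ and $\mathsf R\preceq(F_1,F_0)$ at the design's ratio $c$. If the signal is deterministic, the map $y\mapsto\phi\mu-y$ exchanges $F_0$ and $F_1$. The design is then dominated by $N$ ordinary reports at ratio $c$. Now apply (5) and Proposition 5.

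(b) The right side of (11) is $\max_\alpha C(\mathsf Y(c^*,\alpha))$. Theorem 1 and Chernoff's theorem show that it is attained.

For the converse, take any sequence of feasible designs and a subsequence realizing the upper limit of $-\frac1N\log P_E$. We may assume that $c$ is constant, that the fractions $\alpha_N$ converge to some $\alpha\in[\alpha_c,\alpha_{\max}]$, and that the roles are either always independent or always dependent.

In the independent case, Theorem 1 gives $P_E\ge\frac12\omega(\mathsf Y(c,\alpha_N)^N)$. Since $\mathsf Y(c,\alpha_N)\to\mathsf Y(c,\alpha)$ in total variation, Lemma 1 bounds the exponent by $C(\mathsf Y(c,\alpha))$.

In the dependent case, $\alpha_{\max}\ge1/2$. With $\mathsf F$ taken at ratio $c$, Proposition 3 and (1) give
$$P_E=\tfrac12\,\mathbb E\,\omega(\mathsf F^{N-B}\otimes\mathsf R^B)\ge\tfrac12\min_{0\le k\le N}\omega(\mathsf F^{N-k})\,\omega(\mathsf F^k).$$
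By Lemma 1 and (5), the exponent is at most $C(\mathsf F)\le C(\mathsf Y(c,1/2))$. In both cases, Proposition 5 bounds it by $\mathcal E_0$.

(c) The laws $F_0,F_1$ are distinct and mutually absolutely continuous, so $C(\mathsf F)$ is attained at some $s\in(0,1)$. Use this $s$ and $\alpha=\alpha_{c^*}$ in (11), and apply (8). When $x_i=u_i$, the bracket in (11) equals one at $s=0$ and $s=1$. A maximizing $s$ is therefore interior, and Proposition 6 applies. ∎

The fraction (10) is strictly above the least feasible value whenever the budget permits. The prescription of [2] to make $\alpha$ as small as possible thus fails under exact secrecy.

The relabeling in Proposition 5 also gives a direct comparison with [2]. The mirror design $(c,\alpha_c)$ dominates at the FC *every* design at ratio $c$ with i.i.d. roles and $\alpha\le\alpha_c$, secret or not. Relative to a small-$\alpha$ design of [2] with such roles, it removes all leakage and loses no detection performance. It uses more injecting nodes, which Proposition 2 shows to be unavoidable.

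**Corollary 1.** *In the setting of Section IV-A, let $c=c^*$ and $d_c<d$. There is a unique $\tau>0$ satisfying*
$$e^{-d_c^2/8}-1+Q(\tau-\tfrac d2)+Q(\tau+\tfrac d2)-2e^{-d^2/8}Q(\tau)=\big(\Delta_d(\tau)+T_c\big)\tanh\frac{d\tau}4 .$$
*Put $\alpha^*=T_c/(T_c+\Delta_d(\tau))$. Rule (4) with $\alpha=\min(\alpha^*,\alpha_{\max})$ attains $\mathcal E_0$. If $\alpha^*\le\alpha_{\max}$, then*
$$\mathcal E_0=-\log\Big(e^{-d_c^2/8}-T_c\tanh\frac{d\tau}4\Big).$$

*Proof.* The bracket in (11) is convex in $s$ and symmetric about $1/2$, so $s=1/2$ is optimal. Gaussian integration gives $\rho_{1/2}(\mathsf F)=e^{-d_c^2/8}$ and, for $t=\Delta_d(\tau)$,
$$\rho_{1/2}(\mathsf G_{[t]})=1-Q(\tau-\tfrac d2)-Q(\tau+\tfrac d2)+2e^{-d^2/8}Q(\tau).$$
Since $k_{1/2}(v)=1-\sqrt{1-v^2}$ and $h(b_t)=-h(a_t)=\tanh(d\tau/2)$, we have $\theta_{1/2}(t)=\tanh(d\tau/4)$. The stated equation is therefore (9). At its root, $\alpha^*(t+T_c)=T_c$, so the bracket in (11) equals $\rho_{1/2}(\mathsf F)-T_c\theta_{1/2}(t)$. ∎

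For example, take $d^2=2$ (an SNR of 3 dB) and $d_c^2=0.2\,d^2$. Then $\alpha_c\approx0.32$ and $\alpha^*\approx0.37$. If the budget allows $\alpha^*$, then $\mathcal E_0\approx0.113$, against $0.05$ for the unprotected network. The gain arises because the noise carries information from the uncompressed observation, which only the FC can interpret.

### B. Optimal Design Under Vanishing Leakage

With independent roles, there is an exponentially small chance that too few nodes inject. This lowers the exponent, and Proposition 3 prevents us from removing the event while keeping the mirror rule perfectly secret. A vanishing amount of leakage lifts that restriction. Define
$$\Lambda(c,\alpha)=\max_{0\le s\le1}\Big[-(1-\alpha)\log\rho_s(\mathsf F)-\alpha\log\rho_s(\mathsf G_{[t(\alpha)]})\Big].$$

**Theorem 3.** *Let $T<1$. Over all sequences of designs with $L\to0$ and $\limsup\alpha\le\alpha_{\max}$, the largest value of $\limsup-\frac1N\log P_E$ is*
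$$\mathcal E_+=\max_{\alpha_{c^*}\le\alpha\le\alpha_{\max}}\Lambda(c^*,\alpha).$$
*The mirror rule attains it, as a limit, with $L\le4e^{-2\sqrt N}$. If $T_{c^*}<T$, then $\mathcal E_+>\mathcal E_0$.*

*Proof. Achievability.* Use the mirror design at $c^*$ and a maximizing $\alpha$. If $|B-\alpha N|>N^{3/4}$, replace the selected set by a fixed set of $\lfloor\alpha N\rfloor$ nodes. By Hoeffding's inequality, this changes each of the eavesdropper's two laws by at most $2e^{-2\sqrt N}$ in total variation. Now $B=\alpha N+o(N)$ always holds, and for every $s$,
$$P_E\le\tfrac12\,\mathbb E\big[\rho_s(\mathsf F)^{N-B}\rho_s(\mathsf G_{[t(\alpha)]})^B\big].$$
This gives the exponent $\mathcal E_+$.

*Converse.* Pass to a subsequence realizing the upper limit on which $c$ is constant, $\alpha_N\to\alpha$ and $\operatorname{Var}(B/N)\to v$. By (2), $\alpha\ge\alpha_c$ and $t_N:=\mathrm{TV}(\mathsf R)\to t(\alpha)>0$.

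We first note that $\Lambda(c,a)\le\mathcal E_+$ for every $a\in[\alpha_c,\alpha_{\max}]$. To see this, make the replacement of Proposition 5. It does not decrease either $-\log\rho_s$ term. If it changes the weights, it moves weight to $-\log\rho_s(\mathsf G)$, which is the larger term.

*Case $v=0$.* Fix an integer $m\ge1$, and put
$$m_0=\lceil(1-\alpha)m\rceil+1,\qquad m_1=\lceil\alpha m\rceil+1,\qquad n=\lceil N/m\rceil .$$
For large $N$, the event $|B/N-\alpha|\le1/m$ has probability at least $1/2$. On it, $N-B\le nm_0$ and $B\le nm_1$. Lemma 2 then gives
$$P_E\ge\tfrac14\,\omega\Big(\big(\mathsf F^{m_0}\otimes\mathsf G_{[t_N]}^{m_1}\big)^n\Big).$$
Both $\rho_s(\mathsf F)$ and $\rho_s(\mathsf G_{[t(\alpha)]})$ are at least $1-T$. By Lemma 1, the exponent is at most
$$\frac1m\,C\big(\mathsf F^{m_0}\otimes\mathsf G_{[t(\alpha)]}^{m_1}\big)\le\Lambda(c,\alpha)+\frac4m\log\frac1{1-T}.$$
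Let $m\to\infty$.

*Case $v>0$.* Put $D_j=R_j-F_j$. The reports of a uniformly chosen ordered pair of distinct nodes have law $A_j\otimes A_j+\beta_ND_j\otimes D_j$, where
$$\beta_N=\frac{\mathbb E[B(B-1)]}{N(N-1)}-\alpha_N^2\to v .$$
Since $L\to0$, we obtain $A_1-A_0\to0$ and then $D_0\otimes D_0-D_1\otimes D_1\to0$, both in variation norm. Write $D_\pm=D_0\pm D_1$. It follows that
$$D_-\to\frac{F_1-F_0}{\alpha},\qquad D_-\otimes D_++D_+\otimes D_-\to0 .$$
For $\Omega=\{f_1>f_0\}$, we have $D_-(\Omega)\to T_c/\alpha>0$. Evaluating the second limit on $\Omega\times\Omega$ gives $D_+(\Omega)\to0$. Evaluating it on $\Omega\times\Omega'$ then gives $D_+(\Omega')\to0$, uniformly in $\Omega'$.

Hence $\mathsf R$ converges in total variation to the pair (3). By Proposition 3, $\alpha\ge1/2$ and the limit has Chernoff information at most $C(\mathsf F)$. Lemma 1 and (1) give, for each $\delta>0$ and uniformly in $B$,
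$$\omega(\mathsf F^{N-B}\otimes\mathsf R^B)\ge e^{-(N+O(1))(C(\mathsf F)+\delta)} .$$
The exponent is therefore at most $C(\mathsf F)$. By (5), $C(\mathsf F)\le\Lambda(c,1/2)\le\mathcal E_+$.

*Strict inequality.* Let $(\alpha,s)$ maximize (11). Since $\mathcal E_0>C(\mathsf F)$, we have $\rho_s(\mathsf G_{[t(\alpha)]})<\rho_s(\mathsf F)$. The weighted geometric mean of these two numbers is strictly below their weighted arithmetic mean. Thus $\Lambda(c^*,\alpha)>\mathcal E_0$. ∎

The gap is unbounded. In the setting of Section IV-A, with $\alpha_{\max}=1/2$ and $c=c_{\max}$,
$$\mathcal E_0\le\frac{d_c^2}8+\log2,\qquad\mathcal E_+\ge(1-\alpha_c)\frac{d_c^2}8+\alpha_c\frac{d^2}8 .$$
As $d\to\infty$ with $d_c/d<1$ fixed, $\alpha_c\to1/2$. Hence $\mathcal E_+-\mathcal E_0\ge(1-o(1))(d^2-d_c^2)/16$.

## VI. Conclusion and Future Work

We determined the optimal CCD system when the eavesdropper must learn nothing about the hypothesis. The injecting nodes are selected independently, censor their weakest evidence, and report the rest through a decreasing map that cancels the ordinary nodes exactly. The same noise rule is optimal under vanishing leakage, where concentrating the number of injecting nodes improves the exponent.

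The results concern one detection task per draw of the roles. As in [2], they assume a common noise rule, no shared secret beyond the roles, error free links and no limit on noise power. Node-dependent rules, power constraints, noisy channels and reuse of the roles remain open.

## References

[1] M. Davenport, P. Boufounos, M. Wakin, and R. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, 2010.

[2] B. Kailkhura, T. Wimalajeewa, and P. K. Varshney, "Collaborative compressive detection with physical layer secrecy constraints," arXiv:1502.05370, 2015; *IEEE Trans. Signal Process.*, vol. 65, 2017. Numbering follows the arXiv version.

[3] B. Kailkhura, S. Liu, T. Wimalajeewa, and P. K. Varshney, "Measurement matrix design for compressive detection with secrecy guarantees," arXiv:1506.00238, 2015.

[4] C. Li, G. Li, B. Kailkhura, and P. K. Varshney, "Secure distributed detection of sparse signals via falsification of local compressive measurements," *IEEE Trans. Signal Process.*, vol. 67, no. 18, 2019.

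[5] C. Li, G. Li, and P. K. Varshney, "Distributed detection of sparse signals with physical layer secrecy constraints: A falsified censoring strategy," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] B. Kailkhura, T. Wimalajeewa, L. Shen, and P. K. Varshney, "Distributed compressive detection with perfect secrecy," in *2nd Int. Workshop on Compressive Sensing in Cyber-Physical Systems*, 2014.

[7] H. Jeon, J. Choi, S. McLaughlin, and J. Ha, "Channel aware encryption and decision fusion for wireless sensor networks," *IEEE Trans. Inf. Forensics Security*, vol. 8, no. 4, 2013.

[8] R. Soosahabi, M. Naraghi-Pour, D. Perkins, and M. Bayoumi, "Optimal probabilistic encryption for secure detection in wireless sensor networks," *IEEE Trans. Inf. Forensics Security*, vol. 9, no. 3, 2014.

[9] G. R. Kurri, V. Narayanan, V. M. Prabhakaran, and K. R. Sahasranand, "Secure distributed hypothesis testing," arXiv:2605.29760, 2026.

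[10] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, no. 1, 2009.

[11] A. S. Rawat, P. Anand, H. Chen, and P. K. Varshney, "Collaborative spectrum sensing in the presence of Byzantine attacks in cognitive radio networks," *IEEE Trans. Signal Process.*, vol. 59, no. 2, 2011.

[12] C. Rago, P. Willett, and Y. Bar-Shalom, "Censoring sensors: A low-communication-rate scheme for distributed detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 32, no. 2, 1996.

[13] S. Marano, V. Matta, and P. Willett, "Distributed detection with censoring sensors under physical layer secrecy," *IEEE Trans. Signal Process.*, vol. 57, no. 5, 2009.

[14] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, no. 2, 1953.

[15] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, no. 4, 1952.

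[16] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, no. 1, 1968.
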